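# A classification of interventional effects, and an efficient decomposition of the average treatment effect with intermediate confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional direct and indirect effects replace the counterfactual mediator by a random draw. With an intermediate confounder, one must decide how the draw depends on the confounder. The usual choice is independence, and the resulting effects do not sum to the average treatment effect. We classify the possible choices. For discrete variables, a rule attributes causal paths as the natural effects do and satisfies three invariance conditions if and only if it raises the confounder–mediator odds ratios of the reference arm to a fixed power $\kappa$. The usual effects have $\kappa=0$. Only $\kappa=1$ decomposes the average treatment effect. For this new estimand we derive the efficient influence function and an efficient one-step estimator. The estimator needs no conditional densities, and the mediator and the confounder may both be high-dimensional. Finally, we show that among all rules that attribute paths correctly, only the usual one can be estimated robustly to a misspecified confounder distribution.

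## 1 Introduction

Mediation analysis divides the effect of a treatment $A$ on an outcome $Y$ into a part transmitted by a mediator $M$ and a remainder. The natural effects of Robins and Greenland (1992) and Pearl (2001) sum to the average treatment effect (ATE). They are not identified when treatment affects a confounder $Z$ of the mediator–outcome relation (Avin et al., 2005).

Interventional effects restore identification by drawing the mediator at random. VanderWeele et al. (2014) draw it independently of $Z$, given covariates. Their effects do not sum to the ATE (Vansteelandt and Daniel, 2017; Yu et al., 2024). Zheng and van der Laan (2017) draw it conditionally on $Z$, and their effects do sum to the ATE. Díaz et al. (2021) developed efficient, multiply robust estimators for the first definition. They rejected the second because its indirect effect omits the path $A\to Z\to M\to Y$, which was the only mediated path in their housing trial. Their argument is a criterion for choosing between two ways of drawing the mediator. We ask which ways of drawing it pass this criterion, and what each costs statistically.

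Our first contribution is a classification: under three invariance conditions, the rules that pass form a one-parameter family. Our second is the study of the one member that decomposes the ATE, whose effects we call *raked*. Raked effects (i) are identified and correspond to a single-world intervention, (ii) sum to the ATE, (iii) attribute paths as the natural effects do, (iv) have regular, efficient estimators, and (v) remain estimable when $Z$ and $M$ are both high-dimensional and their joint law is far from the product of its margins. Our third is a minimax bound showing that (ii) and (iii) together exclude one form of robustness enjoyed by the estimators of Díaz et al. (2021).

We know of no earlier estimand with properties (i)–(v). The effects of VanderWeele et al. (2014) lack (ii). Rudolph et al. (2024) and Liu et al. (2024) estimate them with multivariate $Z$ and $M$, but the influence function contains the ratio of the product law to the joint law, so (v) also fails. The effects of Zheng and van der Laan (2017) lack (iii), as do the organic effects of Lok (2016) in the form studied by Yu et al. (2024). Recanting-twin decompositions leave a remainder (Díaz, 2024; Vo et al., 2024). For binary $Z$, the monotonicity formula of Tchetgen Tchetgen and VanderWeele (2014), estimated by Rudolph et al. (2023), can be read as an intervention satisfying (i)–(iii). It loses (iv) where treatment does not affect $Z$ (Proposition 2).

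Several of our tools are classical. Raking is due to Deming and Stephan (1940), and its interpretation as an entropy projection is developed by Csiszár (1975). Balinski and Demange (1989) characterize it by different axioms, and our third invariance condition is a version of the system independence of Shore and Johnson (1980). Additive projections describe efficient estimation with known margins (Bickel et al., 1991) and the fluctuations of Schrödinger bridges (Harchaoui et al., 2024). Entropic transport has been used in mediation to couple mediator laws across arms (Fernandes Machado et al., 2026) and to approximate Kantorovich problems for recanting witnesses (arXiv:2612.15458).

## 2 Notation and definition of (in)direct effects

We observe $n$ independent copies of $O=(W,A,Z,M,Y)\sim P$. Here $A\in\{0,1\}$, $Y\in[0,1]$, and $W,Z,M$ take values in standard Borel spaces. Counterfactuals are generated by the structural equations
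$$Z=f_Z(W,A,U_Z),\qquad M=f_M(W,A,Z,U_M),\qquad Y=f_Y(W,A,Z,M,U_Y).$$
Write
$$g_a=P(A=a\mid W),\qquad h_a=P(A=a\mid Z,M,W),\qquad b_a=E(Y\mid A=a,Z,M,W).$$
Let $\pi_a(\cdot\mid w)$ be the law of $(Z,M)$ given $(A,W)=(a,w)$. Its margins are $q_a$ for $Z$ and $p_a$ for $M$, and $k_a$ is the conditional law of $M$ given $Z$. We also write $\pi_a$ for the law of $(W,Z,M)$ obtained by giving $W$ its population distribution.

Assume $(Z_a,M_a,Y_{a,m})\perp A\mid W$ and $Y_{a,m}\perp M\mid(A,Z,W)$. Suppose we set $A=a$, observe $Z_a$, and set the mediator to a random draw $G$ whose law depends on $(Z_a,W)$. If $(W,Z_a,G)$ has law $\mu\ll\pi_a$, the g-formula (Robins, 1986) gives
$$E(Y_{a,G})=\int b_a\,d\mu .$$
Choosing an interventional effect therefore amounts to choosing $\mu$.

### 2.1 Rules for drawing the mediator

Take $Z$ and $M$ finite and work within a stratum of $W$. Effects are then averaged over strata. A *table* is a strictly positive probability mass function on a finite rectangle $\mathcal Z\times\mathcal M$.

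A *rule* $T$ assigns to each pair $(\pi',\pi^\star)$ of tables on a common rectangle a third table $T(\pi',\pi^\star)$ on that rectangle, subject to two requirements. Its $Z$-margin is $q'$, since the intervention does not act on $Z$. Also, $T(\pi,\pi)$ has the same $M$-margin as $\pi$. Define
$$\psi_T(a',a^\star)=\sum b_{a'}\,T(\pi_{a'},\pi_{a^\star}),$$
$$\mathrm{DE}_T=\psi_T(1,0)-\psi_T(0,0),\qquad \mathrm{IE}_T=\psi_T(1,1)-\psi_T(1,0).$$
VanderWeele et al. (2014) use $T=q'\otimes p^\star$. Zheng and van der Laan (2017) use $T=q'k^\star$.

The natural direct effect comprises the paths $A\to Y$ and $A\to Z\to Y$. The natural indirect effect comprises $A\to M\to Y$ and $A\to Z\to M\to Y$. Call a rule *path-faithful* if each effect vanishes whenever both of its paths are broken:

- $\mathrm{DE}_T=0$ if $b_1=b_0$ and either $q_1=q_0$ or $b_1$ is free of $z$.
- $\mathrm{IE}_T=0$ if $b_1$ is free of $m$. The same holds if $k_1=k_0$ and either $q_1=q_0$ or $k_1$ is free of $z$.

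Because $b_0$ and $b_1$ are arbitrary, this is equivalent to three identities:
$$T(\pi',\pi^\star)\text{ has $M$-margin }p^\star,\tag{1}$$
$$T(\pi',\pi^\star)=T(\pi^\star,\pi^\star)\quad\text{if }q'=q^\star,\tag{2}$$
$$T(q'\otimes p,\,q^\star\otimes p)=T(q'\otimes p,\,q'\otimes p).\tag{3}$$
The rule $q'k^\star$ violates (1), which is the objection raised by Díaz et al. (2021).

Call a rule *exhaustive* if $\mathrm{DE}_T+\mathrm{IE}_T$ always equals the ATE. Equivalently, $T(\pi,\pi)=\pi$ for all $\pi$.

### 2.2 Classification

Both existing rules satisfy the following invariance conditions.

**(R1) Continuity.** $T$ is continuous in total variation. Tables on different rectangles are compared after extension by zero, so adding very rare levels changes little.

**(R2) No new dependence.** For any functions $f_1,f_2$, if $Z\perp M\mid\{f_1(Z),f_2(M)\}$ under both $\pi'$ and $\pi^\star$, then the same holds under $T(\pi',\pi^\star)$.

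**(R3) Irrelevant variables.** Suppose $(Z,M)$ consists of two confounder–mediator pairs that are independent under both $\pi'$ and $\pi^\star$. Then the margin of $T(\pi',\pi^\star)$ on either pair equals the rule applied to that pair alone.

Any positive matrix can be scaled by row and column factors to prescribed positive margins of equal total mass, and the scaled matrix is unique (Sinkhorn, 1967). So for $\kappa\in\mathbb R$ there is a unique table with margins $q'$ and $p^\star$ of the form
$$T_\kappa(\pi',\pi^\star)(z,m)=\exp\{\alpha(z)+\beta(m)\}\,\pi^\star(z,m)^\kappa .$$
Its odds ratios are those of $\pi^\star$ raised to the power $\kappa$.

**Theorem 1 (Classification).** *A rule is path-faithful and satisfies (R1)–(R3) if and only if it equals $T_\kappa$ for some $\kappa\in\mathbb R$. The rule $T_0$ is that of VanderWeele et al. (2014). The rule $T_\kappa$ is exhaustive if and only if $\kappa=1$.*

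None of the conditions refers to entropy or assumes a functional form. The power law arises because (R1) and (R2) force a rule to preserve integer linear relations among log odds ratios.

### 2.3 Raked effects

The rule $T_1$ extends to general variables. Let $\mu$ be a law of $(W,Z,M)$ that has the $(W,Z)$-margin of $\pi_1$, has the $(W,M)$-margin of $\pi_0$, and satisfies
$$\frac{d\mu}{d\pi_0}=\omega=\exp\{\alpha(z,w)+\beta(m,w)\},\qquad \alpha,\beta\in L_1(\mu).\tag{4}$$
Every $\nu$ with the same two margins satisfies $\mathrm{KL}(\nu\|\pi_0)=\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\mu\|\pi_0)$. Hence there is at most one such $\mu$. Writing $b=b_1$ from now on, the raked effects are
$$\mathrm{DE}=\psi-E(Y_0),\qquad \mathrm{IE}=E(Y_1)-\psi,\qquad\text{where }\psi=\int b\,d\mu .$$

When $\beta$ is bounded, the intervention has a simple description. Propose a mediator value from the control mechanism $k_0(\cdot\mid Z_1,W)$, and accept it with probability proportional to $\exp\beta(m,W)$. The acceptance step ignores $Z$, and it cancels the shift in the mediator distribution that treatment causes through $Z$.

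**Proposition 1 (Agreement with natural effects).** *Suppose that the structural errors are independent of each other and of $(W,A)$, that $\pi_0$ and $\pi_1$ are equivalent, and that $\mu$ exists. Then $\psi=E(Y_{1,M_0})$ in each of these cases:*

1. *$Ef_Y(w,1,z,m,U_Y)$ is the sum of a bounded function of $(z,w)$ and a bounded function of $(m,w)$.*
2. *$Z_1=Z_0$.*
3. *$f_M$ does not depend on $z$.*
4. *$Z=\zeta_Z(W)+A\delta+U_Z$ and $M=\zeta_M(A,W)+BZ+U_M$, with $\zeta_Z,\zeta_M$ bounded and nonsingular Gaussian errors. The outcome equation is unrestricted.*

Raked and natural effects thus agree when any one of the arrows $A\to Z$, $Z\to M$ or $Z\to Y$ is absent. The rule $T_0$ does not have this property for the first arrow.

## 3 Optimal estimation of $\psi$ in the non-parametric model

Our model consists of the laws that satisfy the following for some $\epsilon>0$.

**(C1)** $h_0,h_1\ge\epsilon$.

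**(C2)** The law $\mu$ exists, with $\alpha$ and $\beta$ bounded.

**(C3)** Under $\pi_0$, every square-integrable $f(Z,W)$ satisfies $E\,\mathrm{Var}(f\mid M,W)\ge\epsilon\,E\,\mathrm{Var}(f\mid W)$.

Condition (C3) says that no function of the confounder is almost perfectly predictable from the mediator. Both sides are minimal mean squared errors, so by (C2) the inequality also holds under $\mu$ with some constant $c>0$. If $u(Z,W)$ and $v(M,W)$ have $\mu$-mean zero given $W$, then
$$\|u+v\|_\mu^2\ge E_\mu\mathrm{Var}_\mu(u\mid M,W)\ge c\|u\|_\mu^2.\tag{5}$$

Call a function *additive* if it is the sum of a square-integrable function of $(z,w)$ and a square-integrable function of $(m,w)$. By (5), the additive functions form a closed subspace of $L_2(\mu)$. There is therefore a unique decomposition
$$b=\tau(w)+u(z,w)+v(m,w)+r(z,m,w),$$
in which $u$ and $v$ have $\mu$-mean zero given $W$, and $r$ is orthogonal to all additive functions.

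**Lemma 1 (Positivity).** *Suppose (C1) holds and $\pi_0\ge\epsilon\,q_0\otimes p_0$ in every stratum of $W$. Then (C2) and (C3) hold, and $u,v,r$ are bounded.*

The second hypothesis says that the mediator weight used by Díaz et al. (2021) for $\psi_{T_0}(0,0)$ is bounded. Conditions (C1)–(C3) allow much more dependence than this.

To see the difference, start from a law as in Lemma 1. Append to $(Z,M)$ a further $d$ independent pairs of fair signs, each with correlation $1/2$, independent of the original $(W,A,Z,M)$. The outcome may depend on them arbitrarily. Then $h$, $\alpha$ and $\beta$ are unchanged. Condition (C3) holds with constant $\min(\epsilon,3/4)$, because the maximal correlation of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975). The efficiency bound below therefore stays bounded in $d$. In contrast, the second moment of the weight for $T_0$ is multiplied by $(4/3)^d$.

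**Theorem 2 (Efficient influence function).** *Let $\eta=(g,h,b,\alpha,\beta,\tau,u,v)$ and $r=b-\tau-u-v$. Define*
$$D_\eta(O)=\frac{A\,h_0\,\omega}{g_0h_1}(Y-b)+\frac{A}{g_1}\,u+\frac{1-A}{g_0}(\omega r+v)+\tau .$$
*Consider submodels with $dP_t/dP=1+ts+O(t^2)$ uniformly, with $s$ bounded, and with $\alpha_t,\beta_t$ uniformly bounded. Their scores are dense in $L_2^0(P)$. Along each of them, the derivative of $\psi(P_t)$ at $t=0$ is $P(D_\eta s)$. Hence $D_\eta-\psi$ is the efficient influence function.*

The functions $g$, $h$ and $b$ are ordinary regressions. The remaining nuisance functions also minimize convex losses of the observed data.

**Lemma 2 (Representation without densities).** *For bounded $\tilde\alpha(z,w)$ and $\tilde\beta(m,w)$, let*
$$\mathcal L(\tilde\alpha,\tilde\beta)=E\Big[\frac{1-A}{g_0}\{\exp(\tilde\alpha+\tilde\beta)-\tilde\beta\}-\frac{A}{g_1}\tilde\alpha\Big].$$
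*With $\delta=\tilde\alpha+\tilde\beta-\alpha-\beta$,*
$$\mathcal L(\tilde\alpha,\tilde\beta)-\mathcal L(\alpha,\beta)=\int(e^\delta-1-\delta)\,d\mu\ \ge 0.$$
*Moreover, $\tau+u+v$ minimizes $E\{(1-A)g_0^{-1}\omega(b-f)^2\}$ over additive $f$. If this minimizer is written $u^\circ(z,w)+v^\circ(m,w)$, then*
$$u=u^\circ-E(u^\circ\mid A=1,W),\qquad v=v^\circ-E(v^\circ\mid A=0,W).$$

For binary $Z$, raking is a logistic tilt of one regression:
$$\mathrm{logit}\,\mu(Z=1\mid m,w)=\mathrm{logit}\,\pi_0(Z=1\mid m,w)+\gamma(w),$$
where $\gamma(w)$ is chosen so that the tilted probability averages to $q_1(1\mid w)$ in the control arm.

Now let $\hat\eta$ be any candidate value of $\eta$. Assume that $\hat g_a,\hat h_a$ are bounded away from zero, that $\hat b,\hat\alpha,\hat\beta$ are bounded, and that $\hat\tau,\hat u,\hat v$ are square-integrable. Put
$$\rho_a=g_a/\hat g_a,\qquad \xi=\rho_0\hat\omega/\omega,\qquad \chi=\hat h_0h_1/(\hat h_1h_0).$$

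**Lemma 3 (Second-order remainder).**
$$\begin{aligned}PD_{\hat\eta}-\psi={}&\int\xi(\chi-1)(b-\hat b)\,d\mu+\int\{(\rho_1-1)(\hat u-u)+(\rho_0-1)(\hat v-v)\}\,d\mu\\&-\int(\xi-1)(\hat\tau+\hat u+\hat v-\tau-u-v)\,d\mu\\&+\int\rho_0(e^{\hat\alpha-\alpha}-1)(e^{\hat\beta-\beta}-1)\,r\,d\mu.\end{aligned}$$
*In particular, $PD_{\hat\eta}=\psi$ provided that one of $\hat h,\hat b$ is correct and one of the following holds:*

1. *$(\hat g,\hat\omega)$ is correct.*
2. *$(\hat\tau,\hat u,\hat v)$ is correct, together with one of $\hat\alpha,\hat\beta$.*

Each of these configurations involves a function that depends on $q_1$. For $T_0$, Díaz et al. (2021, Lemma 2) give a configuration that does not. The next theorem shows that no other path-faithful rule admits one, whatever estimator is used.

Fix tables $\pi'=q'k'$ and $\pi^\star$, a function $b$, and a number $\underline q>0$. Let $\mathcal P(\tilde q,\varepsilon)$ be the set of laws such that:

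- $W$ is uniform on $[0,1]$, $g_1=1/2$, and $Y$ is binary with $b_0=b_1=b$;
- $\pi_0(\cdot\mid w)=\pi^\star$ and $k_1=k'$;
- $q_1(\cdot\mid w)$ is a step function of $w$, with entries at least $\underline q$ and within $\varepsilon$ of those of $\tilde q$.

In this class everything except $q_1$ is known exactly.

**Theorem 3 (Limits of robustness).**

*(a) Let $T$ be any path-faithful rule with $T(\pi',\pi^\star)\ne q'\otimes p^\star$. There are $b$, $\underline q$ and $C>0$ with the following property. For each $0<\varepsilon\le\underline q$ there is a $\tilde q$ such that, for every $n$ and every estimator,*
$$\sup_{P\in\mathcal P(\tilde q,\varepsilon)}P\{|\widehat{\mathrm{DE}}-\mathrm{DE}_T|\ge C\varepsilon^2\}\ge1/2.$$

*(b) For $T_\kappa$, some estimator has root mean squared error $O(n^{-1/2}+\varepsilon^2)$ on $\mathcal P(\tilde q,\varepsilon)$, uniformly over $\tilde q\ge\underline q$. For $\kappa=0$ the term $\varepsilon^2$ is absent.*

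Part (a) does not use (R1)–(R3). It implies that no rule is at once path-faithful, exhaustive and robust to $q_1$. Each pair of these properties is attainable:

| Rule | Path-faithful | Exhaustive | Robust to $q_1$ |
|---|---|---|---|
| $T_0$ | yes | no | yes |
| $q'k^\star$ | no | yes | yes |
| $T_1$ | yes | yes | no, with the optimal order $\varepsilon^2$ |

## 4 Efficient estimation

We use cross-fitting (Chernozhukov et al., 2018). Split the sample into a fixed number of folds of comparable size, and let $j(i)$ be the fold containing observation $i$. Using the data outside fold $j$, compute $\hat\eta_j$ as follows.

*Step 1.* Fit the regressions $g$, $h$ and $b$.

*Step 2.* Minimize the empirical version of $\mathcal L$ to obtain $\hat\alpha$ and $\hat\beta$.

*Step 3.* Among controls, fit an additive regression $\hat u^\circ+\hat v^\circ$ of $\hat b$, with weights $\hat\omega/\hat g_0$.

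*Step 4.* Regress $\hat u^\circ$ on $W$ among the treated, and $\hat v^\circ$ on $W$ among controls. The residual functions are $\hat u$ and $\hat v$. The sum of the two fits is $\hat\tau$.

The one-step estimator is
$$\hat\psi=\frac1n\sum_{i=1}^nD_{\hat\eta_{j(i)}}(O_i).$$
It requires no conditional density, numerical integration or permutation of the data.

**Theorem 4 (Weak convergence).** *Let $\|\cdot\|$ be the $L_2(P)$ norm. Assume (C1)–(C3), and assume that in each fold:*

1. *$\hat g_a$ and $\hat h_a$ are bounded away from zero, and $\hat b,\hat\alpha,\hat\beta$ are bounded, by fixed constants.*
2. *The estimators of $g,h,b,\omega,\tau,u,v$ are consistent in $L_2(P)$.*
3. *The following quantity is $o_P(n^{-1/2})$:*
$$\|\hat h-h\|\,\|\hat b-b\|+(\|\hat g-g\|+\|\hat\omega-\omega\|)(\|\hat\tau-\tau\|+\|\hat u-u\|+\|\hat v-v\|)+P\{(\hat\omega-\omega)^2|r|\}.$$

*Then $\hat\psi-\psi=(P_n-P)D_\eta+o_P(n^{-1/2})$. Consequently $n^{1/2}(\hat\psi-\psi)\rightsquigarrow N(0,\sigma^2)$, where $\sigma^2=\mathrm{Var}(D_\eta)$ is the efficiency bound.*

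If $r$ is bounded, the third condition holds when all errors are $o_P(n^{-1/4})$. Otherwise it suffices that $\hat\omega$ also attains this rate in $L_4(P)$. The sample variance of the summands consistently estimates $\sigma^2$. Combining $\hat\psi$ with efficient estimators of $E(Y_0)$ and $E(Y_1)$ gives efficient estimators of both effects, and these sum exactly to the estimated ATE.

## 5 Numerical illustration and limitations

Consider a trial without covariates in which treatment acts only through a binary $Z$, as in the housing example. Let $q_0(1)=0.5$ and $q_1(1)=0.7$. In both arms, let the binary mediator equal $Z$ with probability $0.75$, and let the outcome regression be $b(0,0)=1$, $b(1,1)=0.9$, and zero otherwise. The ATE is $-0.015$.

The raked table puts masses $0.25, 0.05, 0.25, 0.45$ on the cells $(0,0),(0,1),(1,0),(1,1)$. It has the required margins and the control-arm odds ratio of 9. The exact population effects are:

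| Rule | Direct | Indirect | Sum |
|---|---|---|---|
| $T_0$ | $-0.0100$ | $0.0330$ | $0.0230$ |
| $q'k^\star$ | $-0.0150$ | $0$ | $-0.0150$ |
| $T_1$ | $-0.0575$ | $0.0425$ | $-0.0150$ |

The effects under $T_0$ sum to a number whose sign is opposite to that of the ATE. The second rule misses the mediated path.

Raked effects remain population-level quantities. Path-faithfulness treats $Z$ and $M$ as blocks. We do not claim it for their separate coordinates, nor do we claim the individual-level sharp null criterion of Miles (2023). Condition (C1) also excludes one-sided noncompliance.

Raked effects need not respect the bounds on natural effects under independent errors (Robins and Richardson, 2010). In the example, those bounds for the indirect effect are $[0.09,0.375]$, which excludes all three rules. Unlike $T_0$, raking also fails to commute with adding noise to the mediator. Neither of these two features can be removed without losing regularity.

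**Proposition 2.** *Let $T$ be path-faithful and exhaustive. Suppose that one of the following holds.*

1. *$\psi_T(1,0)$ is always a possible value of $E(Y_{1,M_0})$ under independent structural errors.*
2. *$T(\pi'\Gamma,\pi^\star\Gamma)=T(\pi',\pi^\star)\Gamma$ for every positive Markov kernel $\Gamma$ applied to the mediator.*

*Then $\psi_T(1,0)$ fails to be pathwise differentiable at some strictly positive law of binary variables.*

## Supplementary material

### S1 Theorem 1

For a function $\ell$ on a rectangle, write
$$\Delta\ell(z,z';m,m')=\ell(z,m)-\ell(z,m')-\ell(z',m)+\ell(z',m').$$
Write $\ell\equiv\ell'$ if $\Delta\ell=\Delta\ell'$, that is, if $\ell-\ell'$ is additive. For a pair $x=(\pi',\pi^\star)$, put $\ell_x=(\log\pi',\log\pi^\star)$, a function with values in $\mathbb R^2$. For $\gamma\in\mathbb R^2$, let $S_\gamma(x)$ be the unique table with margins $q'$ and $p^\star$ such that $\log S_\gamma(x)\equiv\gamma\cdot\ell_x$. Thus $T_\kappa=S_{(0,\kappa)}$.

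*Step 1: $S_\gamma$ is continuous.* Let $x_n\to x$. The margins of $S_\gamma(x_n)$ converge, so its mass outside the rectangle of $x$ tends to zero. Any subsequential limit $\nu$ has margins $q'$ and $p^\star$. All $2\times2$ minors of $\nu\exp(-\gamma\cdot\ell_x)$ vanish, so this matrix has rank one. It has no zero row or column, so it is positive. Hence $\nu=S_\gamma(x)$.

*Step 2: sufficiency.* The rule $T_\kappa$ satisfies (1) by construction. It satisfies (2) because it depends on $\pi'$ only through $q'$. Both sides of (3) equal $q'\otimes p$.

Condition (R1) is Step 1. The independence in (R2) says that all log odds ratios vanish within each block $f_1^{-1}(i)\times f_2^{-1}(j)$, and multiplication by $\kappa$ preserves this. Uniqueness gives
$$S_\gamma(x\otimes y)=S_\gamma(x)\otimes S_\gamma(y),\tag{6}$$
which implies (R3). Comparing odds ratios shows that $T_\kappa(\pi,\pi)=\pi$ for all $\pi$ exactly when $\kappa=1$.

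*Step 3: necessity for rational log odds ratios.* Let $T$ be path-faithful and satisfy (R1)–(R3). Apply (R2) with $f_1$ merging only $z,z'$ and $f_2$ merging only $m,m'$. For every pair $x$, this gives
$$\Delta\ell_x(z,z';m,m')=0\ \Longrightarrow\ \Delta\log T(x)(z,z';m,m')=0.\tag{7}$$

Suppose that $x$ has at least two rows and that $\ell_x\equiv\delta L$, where $\delta>0$ and $L$ takes values in $\mathbb Z^2$. By subtracting additive terms, we may assume that $L$ vanishes on a row $z_0$ and a column $m_0$. Choose $N\ge1$ such that $B=\{-N,\dots,N\}^2$ contains all values of $L$.

Add one new row $z_+$, and one new column $m_{s,t}$ for each $(s,t)\in B\times B$. Extend $L$ by setting $L(z_+,m)=0$ on the old columns, and
$$L(z_0,m_{s,t})=0,\qquad L(z_+,m_{s,t})=t,\qquad L(z,m_{s,t})=s\ \text{ for the other rows }z.$$
On the old rectangle, $\ell_x=\delta L+\alpha(z)+\beta(m)$ for some $\mathbb R^2$-valued $\alpha$ and $\beta$. Set $\alpha$ and $\beta$ equal to $(-n,-n)$ on the new levels. Exponentiating and normalizing each coordinate produces pairs $x_n\to x$ with $\ell_{x_n}\equiv\delta L$.

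Let $\lambda_n\equiv\log T(x_n)$ be the version that vanishes on row $z_0$ and column $m_0$. Apply (7) to subtables containing that row or that column. It follows that two cells in a common row or column have the same value of $\lambda_n$ whenever they have the same value of $L$.

In column $m_{s,s}$, we have $L=s$ in every row except $z_0$. So $\lambda_n$ takes a single value $\phi_n(s)$ on those cells. Any cell outside row $z_0$ with $L=s$ shares a row with one of them. Column $m_0$ shows that $\phi_n(0)=0$. Therefore $\lambda_n=\phi_n(L)$ on the whole rectangle.

Now apply (7) to an old row $z_1\ne z_0$, the row $z_+$, and the columns $m_{s,t}$ and $m_{s',t'}$. This gives
$$s-t=s'-t'\ \Longrightarrow\ \phi_n(s)-\phi_n(t)=\phi_n(s')-\phi_n(t').$$
The increments of $\phi_n$ in each coordinate direction are thus constant on $B$, so $\phi_n$ is linear.

Restricted to the old rectangle, $\Delta\log T(x_n)$ therefore lies in the span of the two coordinates of $\Delta\ell_x$. This span is closed. By (R1) and the positivity of $T(x)$, it contains $\Delta\log T(x)$. Together with (1), this shows that $T(x)=S_\gamma(x)$ for some $\gamma$, which may depend on $x$.

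*Step 4: the exponent is constant.* Call $x$ generic if $\Delta\ell_x$ is rational and its two coordinates are linearly independent. For generic $x$, Step 3 applies and determines a unique $\gamma(x)$.

If $x$ and $y$ are generic, so is $x\otimes y$. By (6) and (R3),
$$\gamma(x)=\gamma(x\otimes y)=\gamma(y).$$
So a single $\gamma$ serves all generic pairs.

Generic pairs are dense. Indeed, add rare levels until there are at least three rows and two columns, and then perturb the logarithms. By (R1) and Step 1, $T=S_\gamma$ everywhere.

Finally, take $\pi^\star$ uniform on a $2\times2$ rectangle. Take $\pi'$ with uniform margins and odds ratio different from one. Then (2) forces $\gamma_1=0$. ∎

### S2 Proposition 1

Let $\nu$ be the law of $(W,Z_1,M_0)$. It has the same two margins as $\mu$. For the version $b=Ef_Y(w,1,z,m,U_Y)$, independence of the errors gives $E(Y_{1,M_0})=\int b\,d\nu$. This proves case 1.

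In the remaining cases we show that $\nu$ has the form (4), so that $\nu=\mu$. In case 2, $\nu=\pi_0$. In case 3, $\nu=q_1\otimes p_0$ and $\pi_0=q_0\otimes p_0$ given $W$. The function $\log(dq_1/dq_0)$ is integrable because the corresponding divergence is at most $\mathrm{KL}(\mu\|\pi_0)<\infty$. In case 4, $(Z_1,M_0)=(Z_0+\delta,M_0)$ is a mean shift of a Gaussian vector given $W$. So $\log(d\nu/d\pi_0)$ is affine in $(z,m)$, with bounded coefficients. ∎

### S3 Lemma 1

We use a contraction argument in the manner of Franklin and Lorenz (1989). Fix a stratum, take expectations under $\pi_0$, and let $\mathrm{osc}$ denote essential oscillation. By (C1), $\epsilon^2\le dq_1/dq_0\le\epsilon^{-2}$. For bounded $\alpha$, define
$$\beta_\alpha=-\log E(e^\alpha\mid M),\qquad \Phi(\alpha)=\log(dq_1/dq_0)-\log E(e^{\beta_\alpha}\mid Z).$$

Adding a constant to $\alpha$ adds the same constant to $\Phi(\alpha)$, so we may normalize $Ee^\alpha=1$. The minorization gives $e^{\beta_\alpha}\le1/\epsilon$, and Jensen's inequality gives $Ee^{\beta_\alpha}\ge1$. Hence $\epsilon\le E(e^{\beta_\alpha}\mid Z)\le1/\epsilon$, and
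$$\mathrm{osc}\,\Phi(\alpha)\le R:=6\log(1/\epsilon).$$

On the convex set $\{\mathrm{osc}\,\alpha\le R\}$, the derivative of $-\beta_\alpha(m)$ in a direction $f$ is the mean of $f$ under the law proportional to $e^\alpha\pi_0(dz\mid m)$. This law dominates $\epsilon e^{-R}q_0$ for every $m$. So $\alpha\mapsto\beta_\alpha$ contracts oscillation by the factor $1-\epsilon e^{-R}$. The map $\beta\mapsto\log E(e^\beta\mid Z)$ does not expand it.

Consequently, the centred iterates of $\Phi$ started at zero converge uniformly, at a rate independent of $w$. The limit $\alpha$ is bounded and jointly measurable, and $\Phi(\alpha)-\alpha$ is constant in $z$. The measure $\mu=e^{\alpha+\beta_\alpha}\pi_0$ has $M$-margin $p_0$ and a $Z$-margin proportional to $q_1$. Since its total mass is one, its $Z$-margin equals $q_1$. This proves (C2).

For (C3), note that
$$\mathrm{Var}(f\mid M)=\inf_t\int(f-t)^2\,\pi_0(dz\mid M)\ge\epsilon\,\mathrm{Var}(f).$$

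Finally, define
$$Vf=E_\mu\{E_\mu(f\mid M,W)\mid Z,W\}.$$
The normal equations for the additive projection are
$$(I-V)u=E_\mu\{b-E_\mu(b\mid M,W)\mid Z,W\},\qquad v=E_\mu(b-\tau-u\mid M,W).$$
We have $\mu\ge\epsilon' q_1\otimes p_0$ for some $\epsilon'>0$. So $V$ preserves conditional centring and contracts oscillation by the factor $1-\epsilon'$. The Neumann series gives a bounded centred solution, which equals $u$ by uniqueness. Then $v$ and $r$ are bounded as well. ∎

### S4 Lemmas 2 and 3

For an integrable $f(W,Z,M)$, we have $E\{\mathbb 1(A=a)f/g_a\}=\int f\,d\pi_a$. The margin constraints on $\mu$ then give
$$\mathcal L(\tilde\alpha,\tilde\beta)=\int e^\delta\,d\mu-\int(\tilde\alpha+\tilde\beta)\,d\mu,$$
which proves the first claim of Lemma 2. The least-squares criterion equals $\|b-f\|_\mu^2$. The centring formulas again follow from the margin constraints.

For Lemma 3, put $\hat r=\hat b-\hat\tau-\hat u-\hat v$. The observed law of $(W,Z,M)$ has density $g_0/(h_0\omega)$ with respect to $\mu$. Therefore
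$$PD_{\hat\eta}=\int\{\chi\xi(b-\hat b)+\rho_1\hat u+\rho_0\hat v+\xi\hat r+\hat\tau\}\,d\mu .$$
Subtracting $\psi=\int(b-\hat b+\hat\tau+\hat u+\hat v+\hat r)\,d\mu$ gives
$$PD_{\hat\eta}-\psi=\int\{(\chi\xi-1)(b-\hat b)+(\rho_1-1)\hat u+(\rho_0-1)\hat v+(\xi-1)\hat r\}\,d\mu.\tag{8}$$
Since $u$ and $v$ are centred given $W$, we may replace $\hat u$ and $\hat v$ by $\hat u-u$ and $\hat v-v$ in the middle terms. In the last term, substitute
$$\hat r=r+(\hat b-b)-(\hat\tau+\hat u+\hat v-\tau-u-v).$$
It remains to observe that
$$\xi-1-\rho_0(e^{\hat\alpha-\alpha}-1)(e^{\hat\beta-\beta}-1)$$
is additive, and hence orthogonal to $r$. ∎

### S5 Theorem 2

*The derivative.* Norms in this section are those of $L_2(\mu)$. Let $\delta_t=\log(\omega_t/\omega)$, which is additive and uniformly bounded. We first show that $\|\delta_t\|=O(t)$.

The two prescribed margins of $\mu_t$ have densities $1+O(t)$, uniformly, with respect to those of $\mu$. By (5), each component of $\delta_t$ has norm at most a constant times $\|\delta_t\|$. Hence
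$$\Big|\int\delta_t\,d(\mu_t-\mu)\Big|\le C|t|\,\|\delta_t\|.$$
On the other hand, $d\mu_t/d\mu=e^{\delta_t}\{1+O(t)\}$. The same integral is therefore at least $c\|\delta_t\|^2-C|t|\,\|\delta_t\|$. This proves the claim, and it also gives $\|d\mu_t/d\mu-1\|=O(t)$.

Apply (8) with true law $P_t$ and candidate $\eta$. Then $\chi-1$, $\rho_a-1$ and $b_t-b$ are $O(t)$ uniformly. Also $\xi=e^{\zeta_t}$, where $\zeta_t=\log\rho_0-\delta_t$ is additive, uniformly bounded, and of norm $O(t)$.

The first term of (8) is $O(t^2)$. So are the next two, because their integrals with respect to $\mu$ vanish. By orthogonality of $r$, the last term equals
$$\int(e^{\zeta_t}-1-\zeta_t)\,r\,d\mu+\int(e^{\zeta_t}-1)\,r\,(d\mu_t/d\mu-1)\,d\mu .$$
By the Cauchy–Schwarz inequality this is $O(t)\|\zeta_tr\|$, which is $o(t)$ by dominated convergence. Since $PD_\eta=\psi$, we conclude that
$$\psi(P_t)-\psi=(P_t-P)D_\eta+o(t)=tP(D_\eta s)+o(t).$$

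*The tangent space.* Take a bounded mean-zero $s$, and a bounded $f(z,w)$ with $E_\mu(f\mid W)=0$. Let $\pi_{0,t}$ be computed from $(1+ts)P$. Define
$$\alpha_t=\alpha+tf,\qquad \beta_t=-\log E_{\pi_{0,t}}(e^{\alpha_t}\mid M,W),\qquad \mu_t=e^{\alpha_t+\beta_t}\pi_{0,t}.$$
Obtain $P_t$ from $(1+ts)P$ by replacing the law of $Z$ given $(A=1,W)$ with the law of $Z$ given $W$ under $\mu_t$.

Then $\mu_t$ is the raked law of $P_t$. The density $dP_t/dP$ has the required expansion, and (C1) and (C3) survive bounded changes of density. So this is a submodel of the stated kind.

Its score agrees with $s$ except in the component for $Z$ given $(A=1,W)$. That component is $(I-V)f+f_s$, where $V$ is defined in S3 and $f_s$ depends only on $s$. On conditionally centred functions, $I-V$ is bounded and self-adjoint, and
$$\langle f,(I-V)f\rangle=E_\mu\mathrm{Var}_\mu(f\mid M,W)\ge c\|f\|^2.$$
It is therefore invertible. Bounded $f$ are dense, so the score can be made arbitrarily close to $s$. ∎

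### S6 Theorem 3

*(a)* Choose a cell where $T(\pi',\pi^\star)$ and $q'\otimes p^\star$ differ. Let $b$ equal $3/4$ on that cell and $1/4$ elsewhere. Define
$$F(q)=\sum b\,T(qk',\pi^\star),\qquad f(q)=F(q)-\sum b\,(q\otimes p^\star),\qquad d=|f(q')|>0.$$
Any table with margins $q$ and $p^\star$ is within total variation $1-q(z)$ of $\delta_z\otimes p^\star$, where $\delta_z$ is the point mass at $z$. So (1) gives
$$|f(q)|\le2\{1-\max_zq(z)\}.$$

Let $K=|\mathcal Z|$ and $\underline q=\min\{\min_zq'(z),\,d/(8K)\}$. Run a random walk started at $q'$. As long as two coordinates $i,j$ are at least $\underline q+\varepsilon$, choose such a pair and add $\pm\varepsilon(\delta_i-\delta_j)$ with equal probabilities. All coordinates stay at least $\underline q$.

Each step raises the squared Euclidean norm of $q$ by $2\varepsilon^2$ in conditional expectation. This squared norm lies in $[0,1]$, so the expected number of steps is at most $1/(2\varepsilon^2)$. When the walk stops, $1-\max_zq(z)\le2K\underline q\le d/4$, and hence $|f|\le d/2$.

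The expected total change in $f$ is thus at least $d/2$ in absolute value. There are finitely many reachable states, so some state $\tilde q$, with its step $\pm y$, satisfies
$$\big|\tfrac12\{F(\tilde q+y)+F(\tilde q-y)\}-F(\tilde q)\big|\ge d\varepsilon^2.\tag{9}$$
Here we used that $F-f$ is linear. No continuity of $T$ was needed.

We finish with a standard mixture argument (Robins and Ritov, 1997; Balakrishnan et al., 2023). Let $P^0$ have $q_1=\tilde q$ for all $w$. Divide $[0,1]$ into $J$ equal intervals, and let $P^\sigma$ have $q_1=\tilde q+\sigma_jy$ on interval $j$, where the $\sigma_j$ are independent fair signs.

The density of one observation is affine in $q_1$. So the mixture of the laws $(P^\sigma)^n$ agrees with $(P^0)^n$ on the event that no two observations share an interval. Their total variation distance is therefore at most $n^2/J$.

Under $P^\sigma$, the direct effect is $J^{-1}\sum_jF(\tilde q+\sigma_jy)$ minus a known constant. By (9) and the law of large numbers, it differs from its value under $P^0$ by more than $d\varepsilon^2/2$, with probability tending to one as $J\to\infty$.

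Take $C=d/4$. For any estimator, the error probability under $P^0$ and the average error probability under $P^\sigma$ then sum to at least $1-o(1)$. Letting $J\to\infty$ proves (a).

*(b)* The tables $e^{\alpha+\beta}(\pi^\star)^\kappa$ form an exponential family whose mean parameter is the pair of margins. So $F$ is smooth on $\{q\ge\underline q\}$. The statistic
$$F(\tilde q)+\frac1n\sum_{i=1}^n2A_i\,\nabla F(\tilde q)\cdot(\delta_{Z_i}-\tilde q)$$
estimates $\psi_T(1,0)$ with variance $O(1/n)$ and, by Taylor's theorem, bias $O(\varepsilon^2)$. For $\kappa=0$, $F$ is linear and the bias is zero. In all cases $\psi_T(0,0)$ is known. ∎

### S7 Theorem 4

Fix a fold with empirical law $P_{n,j}$, and condition on its training sample. The error of the fold average is
$$(P_{n,j}-P)D_\eta+(P_{n,j}-P)(D_{\hat\eta}-D_\eta)+(PD_{\hat\eta}-\psi).$$

Each term of $D_{\hat\eta}$ is a uniformly bounded weight that converges in probability, multiplied by a function that converges in $L_2(P)$. Hence $\|D_{\hat\eta}-D_\eta\|=o_P(1)$. By Chebyshev's inequality, the middle term is $o_P(n^{-1/2})$.

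The norms of $L_2(P)$ and $L_2(\mu)$ are equivalent on functions of $(W,Z,M)$. By the Cauchy–Schwarz inequality, the first three integrals in Lemma 3 are bounded by a constant times the products in condition 3. By orthogonality of $r$, the last integral equals
$$\int\rho_0\{\hat\omega/\omega-1-\log(\hat\omega/\omega)\}\,r\,d\mu,$$
which is at most a constant times $P\{(\hat\omega-\omega)^2|r|\}$ in absolute value. Averaging over folds and applying the central limit theorem completes the proof. ∎

### S8 Proposition 2

Let $q_0(1)=1/2$ and $q_1(1)=1/2+t$. In both arms, let $M$ equal $Z$ flipped with probability $1/4$, and let the outcome regression be $1/4+\mathbb 1(z\ne m)/2$. Write $H(t)$ for the probability of $Z\ne M$ under $T(\pi_1,\pi_0)$. Then $\psi_T(1,0)=1/4+H(t)/2$. Exhaustiveness gives $H(0)=1/4$.

In case 1, some structural model with independent errors gives
$$H(t)=P(Z_1\ne M_0)=\tfrac14+\tfrac12P(Z_1\ne Z_0)\ge\tfrac14+\tfrac12|t|.$$

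In case 2, write the flip as a flip with small probability $s$, followed by a flip with probability $s'$. Then $s'\to1/4$ as $s\to0$. By (1), the rule applied before the second flip has margins $1/2+t$ and $1/2$. So $H(t)\ge s'+(1-2s')|t|$, and letting $s\to0$ gives the same bound as in case 1.

In either case, $H$ is not differentiable at $t=0$. ∎

## References

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proc. IJCAI*.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balinski, M. L. and Demange, G. (1989). An axiomatic approach to proportionality between matrices. *Math. Oper. Res.* 14.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.* 19.

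Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* 11.

Díaz, I. (2024). Non-agency interventions for causal mediation in the presence of intermediate confounding. *J. R. Statist. Soc.* B 86.

Díaz, I., Hejazi, N. S., Rudolph, K. E. and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika* 108. arXiv:1912.09936.

Fernandes Machado, A., Voitsitska, I., Charpentier, A. and Gallic, E. (2026). Sequential transport for causal mediation analysis. arXiv:2603.15182.

Franklin, J. and Lorenz, J. (1989). On the scaling of multidimensional matrices. *Linear Algebra Appl.* 114/115.

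Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* 30.

Liu, R., Williams, N. T., Rudolph, K. E. and Díaz, I. (2024). General targeted machine learning for modern causal mediation analysis. arXiv:2408.14620.

Lok, J. J. (2016). Defining and estimating causal direct and indirect effects when setting the mediator to specific values is not feasible. *Statist. Med.* 35.

Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. *J. R. Statist. Soc.* B 85.

Pearl, J. (2001). Direct and indirect effects. *Proc. UAI*.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

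Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16.

Rudolph, K. E., Williams, N. T. and Díaz, I. (2023). Efficient and flexible estimation of natural mediation effects under intermediate confounding and monotonicity constraints. arXiv:2205.04408.

Rudolph, K. E., Williams, N. T. and Díaz, I. (2024). Nonparametric estimators of interventional (transported) direct and indirect effects that accommodate multiple mediators and multiple intermediate confounders. arXiv:2212.08164.

*Sharp mediation analysis with recanting witnesses* (2026). arXiv:2612.15458.

Shore, J. E. and Johnson, R. W. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inform. Theory* 26.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74.

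Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2014). Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology* 25.

VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology* 25.

Vansteelandt, S. and Daniel, R. M. (2017). Interventional effects for mediation analysis with multiple mediators. *Epidemiology* 28.

Vo, T.-T. et al. (2024). Recanting twins: addressing intermediate confounding in mediation analysis. arXiv:2401.04450.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

Yu, A., Ge, L. and Elwert, F. (2024). When do natural mediation effects differ from their randomized interventional analogues: test and theory. arXiv:2407.02671.

Zheng, W. and van der Laan, M. J. (2017). Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes. *J. Causal Inference* 5.
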